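# Where Hermite Eigenstructure Stops Predicting Kernel Regression: A Critical Ridge and a Taylor Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hermite eigenstructure ansatz (HEA), combined with the standard eigenvalue theory of kernel ridge regression, predicts learning curves and an order in which Hermite polynomials are learned. We ask how small the ridge can be before these predictions fail, and what replaces them. We first study a Gaussian kernel of width $\sigma$ on anisotropic Gaussian data of any fixed dimension $d$, where the eigensystem is known exactly. Let $\gamma_1$ be the top data variance and set $\cosh\omega_1=1+\sigma^2/2\gamma_1$. With ridge $n^{-s}$, the predicted Bayes learning curve is asymptotically exact if $s<\frac{\omega_1}{2}\coth\frac{\omega_1}{2}-1$, and it is too small by a power of $n$ if the inequality is reversed. At zero ridge, regression becomes Taylor expansion: it ranks monomials by $\lambda_\alpha/\alpha!$, where $\lambda_\alpha$ is the HEA eigenvalue. The Bayes error is then $\exp(-(1+o(1))(d!\,n)^{1/d}\log\cosh\omega_1)$, which ignores every data variance but the largest. For a class of dot-product kernels, a Hermite polynomial of large degree $k$ takes $(1+o(1))k^d/d!$ samples in every direction, which can reverse the predicted order.

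## 1 Introduction

Karkada et al. (2025) predict the test error of kernel ridge regression (KRR) in two steps. Their HEA turns the data covariance into a kernel eigensystem. The *KRR eigenframework* then turns this eigensystem into a learning curve. One outcome is a learning order: Hermite polynomials are learned in decreasing order of eigenvalue, so high-variance directions are resolved to higher degree.

They prove the first step for wide Gaussian kernels on Gaussian data. The second step treats eigenfunction values as Gaussian variables, with an error assumed to be small for large $n$. The two steps are in tension. A Hermite polynomial of degree $k$ carries its norm out to about $2\sqrt{k}$ standard deviations, while $n$ samples reach only $\sqrt{2\log n}$. Lowering the ridge raises the degree that KRR is predicted to learn, until the predicted eigenfunctions live where there is no data.

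We locate this point and describe the regime far beyond it. Our contributions are the following.

- We find the critical ridge exponent for the Gaussian kernel on Gaussian data (Theorem 1).
- We prove that at very small or zero ridge, KRR acts as a truncation of the Taylor series, whatever the training density (Theorem 2).
- We obtain the exact exponential rate of the learning curve in that regime (Theorem 3).
- We find the ridgeless sample complexity of high-degree Hermite polynomials (Theorem 4).

## 2 Research Context and Related Works

**Learning curves from eigenvalues.** The eigenframework appears in Sollich (2001), Bordelon et al. (2020) and Simon et al. (2021). Bordelon et al. test it on Gaussian kernels and Gaussian data. Proofs such as those of Cheng and Montanari (2022) and Misiakiewicz and Saeed (2024) assume that the features concentrate. Wortsman and Loureiro (2025) and Rizzi et al. (2026) study anisotropic Gaussian data of growing dimension. We fix the dimension and let the learned degree grow.

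**Bounds and known failures.** Opper and Vivarelli (1999) bound the Bayes error from below using eigenvalues. Lemma 2 of Mourtada and Rosasco (2022) matches this bound within a factor $1+1/\delta$ at ridge $\delta$, which is a power of $n$ when $\delta=n^{-s}$. The closest precedent for a breakdown is Tomasini et al. (2022). They find one at small ridge for the Laplace kernel, when the data density vanishes at a decision boundary.

**Interpolation with analytic kernels.** On fixed nodes, wide kernels converge to polynomial interpolation (Driscoll and Fornberg, 2002; Barthelmé and Usevich, 2021). Our width may stay fixed as the number of nodes grows. Yarotsky (2013) gives error formulas in one dimension. Rieger and Zwicknagl (2010) give exponential upper bounds on bounded domains, without sharp constants. We know of no earlier sharp rate for the noiseless Gaussian model in general dimension.

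**Polynomial least squares.** Hermite regression on Gaussian samples is known to be unstable (Cohen and Migliorati, 2017), and this instability is the mechanism behind Theorem 1. Theorem 2 requires control of random Vandermonde matrices that are almost square. For this we use a quantitative form of a device familiar from Cayley–Bacharach theory: multiplying one linear relation by polynomials produces many.

## 3 Preliminaries

The test measure is $\mu=\mathcal N(0,\Sigma)$ on $\mathbb R^d$, where $\Sigma=U\Gamma U^\top$ has eigenvalues $\gamma_1\ge\dots\ge\gamma_d>0$. We write $z=\Gamma^{-1/2}U^\top x$, and $h_\alpha$ for the normalized Hermite polynomials. Training inputs $x_1,\dots,x_n$ are i.i.d., and are drawn from $\mu$ unless stated otherwise.

### 3.1 Kernel regression and its predicted learning curve

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$, and let $K_x=K(x,\cdot)$. Define

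$$\widehat T=\sum_{j=1}^n K_{x_j}\otimes K_{x_j},\qquad S=\widehat T(\widehat T+\delta)^{-1},\qquad v(x)=\langle K_x,(I-S)K_x\rangle_{\mathcal H}.$$

At $\delta=0$, $S$ is the orthogonal projection onto the span of the $K_{x_j}$. Given noiseless labels of $f\in\mathcal H$, KRR returns $Sf$.

If the target is a Gaussian process with covariance $K$ and the noise variance is $\delta$, then KRR is Bayes optimal and $v$ is the posterior variance. The excess test error is $\mathcal E=\mathbb E\int v\,d\mu$.

The eigenframework is stated in terms of the kernel eigenvalues $\lambda_i$ and $L_i=\lambda_i/(\lambda_i+\kappa)$. Put $\mathrm{df}(\kappa)=\sum_iL_i$, and let $\kappa$ solve $\mathrm{df}(\kappa)+\delta/\kappa=n$. For a target with eigencoefficients $f_i$, the predicted test error is

$$\frac{n}{n-\sum_iL_i^2}\Big(\sum_i(1-L_i)^2f_i^2+\text{noise variance}\Big).\tag{1}$$

Averaging over the Gaussian process gives $n\kappa$. The predicted excess error is therefore $\mathcal E^{\rm pred}=\kappa\,\mathrm{df}(\kappa)$.

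### 3.2 The Hermite basis and the Taylor basis

For the Gaussian kernel $e^{-|x-x'|^2/2\sigma^2}$, define $\omega_i>0$ and $y_i$ by

$$\cosh\omega_i=1+\frac{\sigma^2}{2\gamma_i},\qquad y_i=z_i\sqrt{\coth(\omega_i/2)}.$$

The exact eigensystem is (Zhu et al., 1997; Karkada et al., 2025)

$$\lambda^*_\alpha=\prod_i(1-e^{-\omega_i})e^{-\omega_i\alpha_i},\qquad \phi_\alpha=h_\alpha(y)\prod_i\coth(\omega_i/2)^{1/4}e^{-(y_i^2-z_i^2)/4}.\tag{2}$$

We use these exact eigenvalues in $\mathcal E^{\rm pred}$, so no discrepancy in it comes from the HEA's own approximation error. Let $\bar\omega$ be the geometric mean of the $\omega_i$. Counting lattice points gives

$$\mathrm{df}(\kappa)\sim\frac1{d!}\Big(\frac{\log(1/\kappa)}{\bar\omega}\Big)^d\qquad(\kappa\to0).\tag{3}$$

We will also treat dot-product kernels. Both kinds have the form

$$K(x,x')=\chi(x)\chi(x')\sum_{\ell\ge0}\frac{c_\ell}{\ell!}(x^\top x')^\ell .$$

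For a dot-product kernel, $\chi=1$. For the Gaussian kernel, $\chi(x)=e^{-|x|^2/2\sigma^2}$ and $c_\ell=\sigma^{-2\ell}$. Up to a common factor, the HEA eigenvalues are $\lambda_\alpha=c_{|\alpha|}\prod_i\gamma_i^{\alpha_i}$. By the multinomial theorem, $\mathcal H$ has the orthonormal *Taylor basis*

$$\psi_\alpha=\chi\sqrt{w_\alpha}\,z^\alpha,\qquad w_\alpha=\lambda_\alpha/\alpha! .$$

## 4 From Hermite Order to Taylor Order

### 4.1 The critical ridge: some intuition and a theorem

Take $\delta=n^{-s}$. The eigenframework says that KRR learns the modes with $\omega\cdot\alpha\le(1+s)\log n$. Along the first principal axis, these modes extend to $y_1^2=4(1+s)\log n/\omega_1$. The samples extend to $y_1^2=2\coth(\omega_1/2)\log n$. The two radii meet at

$$s_c=\frac{\omega_1}{2}\coth\frac{\omega_1}{2}-1>0 .$$

> **Theorem 1 (The critical ridge).** Fix a Gaussian kernel and Gaussian data, and let $\delta=n^{-s+o(1)}$ with $s\ge0$.
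>
> (a) If $s<s_c$, then $\mathcal E/\mathcal E^{\rm pred}\to1$.
>
> (b) If $s>s_c$, then $\mathcal E/\mathcal E^{\rm pred}\ge n^{c}$ for some $c>0$ and all large $n$.

*Proof sketch (full proof in Appendix A).* For $s<s_c$, Mehler's formula confines the learned modes to a well-sampled region. For $s>s_c$, those modes can be combined into a wave packet located beyond all the samples.

The threshold does not depend on $d$. For wide kernels, $s_c\approx\frac12\log(\sigma^2/\gamma_1)-1$. For example, $\sigma^2=50\gamma_1$ gives $s_c\approx1.05$. Since $\mathcal E$ is the Bayes error, no learning rule attains the prediction in case (b).

### 4.2 At very small ridge, KRR truncates the Taylor series

Here is a heuristic for zero ridge. In one dimension with a wide kernel, $v(x)\approx\prod_j(x-x_j)^2/(n!\,\sigma^{2n})$. If the nodes were the zeros of a Hermite polynomial, the average of $v$ would be the HEA eigenvalue $(\gamma/\sigma^2)^n$. Random nodes instead crowd near the origin, on the scale $\sqrt n$ that dominates this average. Their product behaves like the monomial $x^{2n}$, and the average is about $2^n$ times larger.

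To state a theorem, consider a sequence of problems indexed by $m\to\infty$. The sample size, ridge, covariance and kernel may vary with $m$. We fix $d$, constants $A\ge1$ and $a\in[0,\infty)^d$, and the law $\nu$ of the training points in the coordinates $z$. We assume:

- **(A1)** $\nu$ has a bounded density and finite moments of all orders.
- **(A2)** $A^{-|\alpha|-1}\le m^{a\cdot\alpha}\lambda_\alpha\le A^{|\alpha|+1}$ for all $\alpha$.
- **(A3)** $n\le m^A$, and $\min\big\{\big(d!\,n\prod_i(1+a_i)\big)^{1/d},\ \log(1/\delta)/\log m\big\}\sim m$.

A fixed Gaussian kernel with a fixed covariance satisfies (A2) with $a=0$. Taking $\gamma_i/\sigma^2=m^{-a_i}$ covers widening kernels and growing anisotropy.

Put $\deg\alpha=\sum_i(1+a_i)\alpha_i$, and let $\Pi_t$ be the orthogonal projection in $\mathcal H$ onto the $\psi_\alpha$ with $\deg\alpha\le t$. Call a quantity *negligible* if it is $O(e^{-Cm})$ for every $C$.

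> **Theorem 2 (KRR is a Taylor truncation).** Assume (A1)–(A3) and fix $\varepsilon\in(0,1)$. In operator norm on $\mathcal H$:
>
> (a) $\|\Pi_{(1-\varepsilon)m}(I-S)^{1/2}\|\le m^{-\varepsilon m/4}$, except with negligible probability;
>
> (b) $\|(I-\Pi_{(1+\varepsilon)m})S^{1/2}\|\le m^{-\varepsilon m/4}$, with probability tending to one.

*Proof sketch (full proof in Appendices B and C).* The weights $w_\alpha$ vary on the scale $m^{m}$. We show that a random Vandermonde matrix with any aspect ratio other than one has condition number $m^{o(m)}$. The weights alone therefore decide which monomials are fitted.

For $|\alpha|=O(m)$, we have $\log w_\alpha=-\deg\alpha\cdot\log m+O(m)$. So KRR ranks monomials by $\lambda_\alpha/\alpha!$, whereas the HEA ranks Hermite polynomials by $\lambda_\alpha$. When the $a_i$ are positive, these rankings are by $|\alpha|+a\cdot\alpha$ and by $a\cdot\alpha$. The HEA's order is recovered as all $a_i\to\infty$. For a fixed kernel, only total degree matters.

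## 5 The Learning Curve Sees Only the Largest Variance

> **Theorem 3 (Exact rate for the Gaussian kernel).** Fix a Gaussian kernel, $\Sigma$, and any training law satisfying (A1). Let $0\le\delta\le e^{-n^c}$ for some $c>0$, and put
> $$m=\min\Big\{(d!\,n)^{1/d},\ \frac{\log(1/\delta)}{\log\log(1/\delta)}\Big\},$$
> with the second entry read as $\infty$ when $\delta=0$. For every $\varepsilon\in(0,1)$, the following hold as $n\to\infty$.
>
> (a) In probability, $v\to0$ uniformly on $|x|\le(1-\varepsilon)\sigma\sqrt m$, and $v\to1$ uniformly on $|x|\ge(1+\varepsilon)\sigma\sqrt m$.
>
> (b) $\log\mathcal E\sim-m\log\cosh\omega_1$.
>
> (c) For noiseless labels of a fixed target $K_{x_0}$, the test error is at most $m^{-(1-\varepsilon)m}$ with probability tending to one.

The proof is in Appendix D. By part (a), the samples determine the target on a round ball, however anisotropic they are.

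For comparison, (3) gives

$$\log\mathcal E^{\rm pred}\sim-\min\{\bar\omega\,(d!\,n)^{1/d},\ \log(1/\delta)\}.$$

At zero ridge, the predicted rate is $\bar\omega$ and the true rate is $\log\cosh\omega_1<\omega_1\le\bar\omega$. The prediction is exponentially optimistic for every width and every covariance. Shrinking $\gamma_2,\dots,\gamma_d$ improves the predicted rate without limit and leaves the true rate unchanged.

The prediction also errs in the other direction. At zero ridge, the top mode alone makes (1) at least $e^{-(2\bar\omega+o(1))m}$ for the target $K_{x_0}$. By part (c), the true error is superexponentially smaller.

## 6 Hermite Polynomials Are Learned in Order of Total Degree

> **Theorem 4 (Sample complexity).** Fix Gaussian data and a dot-product kernel with $A^{-\ell-1}\le c_\ell\le A^{\ell+1}$ and $\int K(x,x)\,d\mu<\infty$. Interpolate $n$ noiseless labels of $h_\alpha(z)$, where $n\to\infty$ and $|\alpha|/(d!\,n)^{1/d}\to\theta<\infty$. If $\theta<1$, the test error tends to zero in probability. If $\theta>1$, it is at least $1-o(1)$ with probability tending to one.

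The proof is in Appendix D. As an example, take the kernel $e^{x^\top x'/\sigma^2}$ with $d=2$, $\gamma_1=\sigma^2/10$ and $\gamma_2=\sigma^2/1000$. With the HEA eigenvalues, (1) places the threshold for $h_\alpha$ at $n\sim(\alpha_1+3\alpha_2)^2/6$. As $k\to\infty$, the sample complexities are:

| Target | HEA and eigenframework | True value |
|---|---|---|
| $h_{2k}(z_1)$ | $\frac23k^2$ | $2k^2$ |
| $h_k(z_2)$ | $\frac32k^2$ | $\frac12k^2$ |

The two targets are learned in the opposite order from the prediction.

## 7 Discussion

On Gaussian data, eigenvalues predict the Bayes learning curve as long as the learned eigenfunctions stay within the sampled region. Far beyond that point, the Taylor weights $\lambda_\alpha/\alpha!$ take over.

These results are asymptotic in fixed dimension. They do not conflict with the fixed-ridge, low-degree experiments of Karkada et al. We have not determined the true power law for $s>s_c$, the behavior at $s=s_c$, or the rate for ridges between the ranges of Theorems 1 and 3.

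## References

- Barthelmé, Usevich (2021). Spectral properties of kernel matrices in the flat limit. arXiv:1910.14067.
- Bordelon, Canatar, Pehlevan (2020). Spectrum dependent learning curves in kernel regression and wide neural networks. arXiv:2002.02561.
- Brudnyi, Ganzburg (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*
- Caponnetto, De Vito (2007). Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*
- Cheng, Montanari (2022). Dimension free ridge regression.
- Cohen, Migliorati (2017). Optimal weighted least-squares methods. *SMAI J. Comput. Math.*
- Driscoll, Fornberg (2002). Interpolation in the limit of increasingly flat radial basis functions. *Comput. Math. Appl.*
- Karkada, Turnbull, Liu, Simon (2025). Predicting kernel regression learning curves from only raw data statistics. arXiv:2510.14878.
- Misiakiewicz, Saeed (2024). A non-asymptotic theory of kernel ridge regression.
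- Mourtada, Rosasco (2022). An elementary analysis of ridge regression with random design. arXiv:2203.08564.
- Opper, Vivarelli (1999). General bounds on Bayes errors for regression with Gaussian processes. *NIPS*.
- Pinelis, Sakhanenko (1985). Remarks on inequalities for large deviation probabilities. *Theory Probab. Appl.*
- Rieger, Zwicknagl (2010). Sampling inequalities for infinitely smooth functions, with applications to interpolation and machine learning. *Adv. Comput. Math.*
- Rizzi, Wortsman Zurich, Loureiro (2026). Learning between the peaks. arXiv:2608.28564.
- Simon, Dickens, Karkada, DeWeese (2021). The eigenlearning framework.
- Sollich (2001). Gaussian process regression with mismatched models. *NIPS*.
- Tomasini, Sclocchi, Wyart (2022). Failure and success of the spectral bias prediction for Laplace kernel ridge regression. *ICML*.
- Wortsman, Loureiro (2025). Kernel ridge regression under power-law data. arXiv:2510.04780.
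- Yarotsky (2013). Univariate interpolation by exponential functions and Gaussian RBFs for generic sets of nodes. *J. Approx. Theory*.
- Zhu, Williams, Rohwer, Morciniec (1997). Gaussian regression and optimal finite dimensional linear models.

## Appendix A: Proof of Theorem 1

In this appendix, put $\kappa=\delta/n$, $L=\log n$ and $T=\int K_x\otimes K_x\,d\mu$. By (3), the eigenframework's parameter is $(1+o(1))\kappa$. Hence

$$\mathcal E^{\rm pred}\sim\kappa\,\mathrm{df}(\kappa),\qquad \mathrm{df}(\kappa)=\Theta(L^d).$$

Also, $\int v\,d\mu=\kappa\operatorname{Tr}[T(\widehat T/n+\kappa)^{-1}]$. Operator convexity of the inverse gives $\mathcal E\ge\kappa\,\mathrm{df}(\kappa)$, which is the Opper–Vivarelli bound.

### A.1 Part 1: $s<s_c$

Let $\xi_x=(T+\kappa)^{-1/2}K_x$, and let

$$\Lambda(x)=\|\xi_x\|^2=\sum_\alpha\frac{\lambda^*_\alpha}{\lambda^*_\alpha+\kappa}\phi_\alpha(x)^2 .$$

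For $0<t\le1$, we have $\lambda/(\lambda+\kappa)\le(\lambda/\kappa)^t$. Mehler's formula on the diagonal reads

$$\sum_ke^{-uk}h_k(y)^2e^{-y^2/2}=(1-e^{-2u})^{-1/2}e^{-\tanh(u/2)y^2/2}.$$

Combining these with (2) gives

$$\Lambda(x)\le C_t\,\kappa^{-t}e^{(1-tb(t))|z|^2/2},\qquad b(t)=\min_i\frac{\tanh(t\omega_i/2)}{t\tanh(\omega_i/2)} .$$

Since $u\coth u$ is increasing, $b(t)\to1+s_c$ as $t\to0$. We can therefore choose $\eta>0$, and then $t$, such that

$$(1-2\eta)b(t)>1+s,\qquad t(1+s)\le\eta .$$

Let $\Omega=\{|z|^2\le2(1-2\eta)L\}$. Then

$$B:=\sup_\Omega\Lambda\le n^{1-\eta+o(1)},\qquad \int_{\Omega^c}\Lambda\,d\mu\le n^{t[1+s-(1-2\eta)b(t)]+o(1)}\to0 .$$

We now apply a concentration argument in the style of Caponnetto and De Vito (2007). The operators $Y_j=\mathbf 1_\Omega(x_j)\,\xi_{x_j}\otimes\xi_{x_j}$ satisfy $\|Y_j\|_{HS}\le B$ and $\mathbb E\|Y_j\|_{HS}^2\le B\,\mathrm{df}(\kappa)$. Bernstein's inequality in Hilbert space (Pinelis and Sakhanenko, 1985) gives

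$$\mathbb P\Big(\Big\|\frac1n\sum_jY_j-\mathbb EY_1\Big\|_{HS}>u\Big)\le2\exp\Big(-\frac{nu^2}{2B\,\mathrm{df}(\kappa)+4Bu/3}\Big).$$

For $u=1/L$ and large $n$, this is at most $e^{-n^{\eta/2}}$. Moreover,

$$\|\mathbb EY_1-T(T+\kappa)^{-1}\|\le\int_{\Omega^c}\Lambda\,d\mu\to0 .$$

Outside the exceptional event, we thus have

$$(T+\kappa)^{-1/2}(\widehat T/n+\kappa)(T+\kappa)^{-1/2}\succeq\frac1n\sum_jY_j+\kappa(T+\kappa)^{-1}\succeq(1-o(1))I,$$

and so $\int v\,d\mu\le(1+o(1))\kappa\,\mathrm{df}(\kappa)$. On the exceptional event we use $v\le1$. This proves (a).

### A.2 Part 2: $s>s_c$

Choose $1+s_c<r_1<r_2<r_3<1+s$. Define the slab

$$\Omega=\{y_1^2\le4r_1L/\omega_1\}=\{z_1^2\le2Lr_1/(1+s_c)\}.$$

It contains all the samples with probability tending to one. Put $\theta=r_2L/\omega_1$ and

$$g=e^{-\theta/2}\sum_{k\ge0}\frac{\theta^{k/2}}{\sqrt{k!}}\,\phi_{(k,0,\dots,0)} .$$

By the Hermite generating function, $y_1$ has law $\mathcal N(2\sqrt\theta,1)$ under the probability measure $g^2d\mu$. Since $r_2>r_1$, it follows that $\int_\Omega g^2d\mu\le n^{-c}$ for some $c>0$.

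Let $f$ be the part of $g$ with $k\le r_3L/\omega_1$. The squared coefficients of $g$ are Poisson$(\theta)$ probabilities, and $r_3>r_2$. After decreasing $c$, we therefore have $\|g-f\|_\mu^2\le n^{-c}$. Thus

$$\|f\|_\mu^2\to1,\qquad\int_\Omega f^2d\mu\le4n^{-c},\qquad\|f\|_{\mathcal H}^2\le Cn^{r_3}.$$

By Markov's inequality, for some $c'>0$ and large $n$, the following holds with probability at least $1/2$:

$$\langle f,(\widehat T+\delta)f\rangle_{\mathcal H}\le16n^{1-c}+C\delta n^{r_3}\le n^{1-c'} .$$

Cauchy–Schwarz gives

$$v(x)=\delta\langle K_x,(\widehat T+\delta)^{-1}K_x\rangle\ge\frac{\delta f(x)^2}{\langle f,(\widehat T+\delta)f\rangle}.$$

Integrating yields $\mathcal E\ge\frac14\kappa n^{c'}$. Since $\mathcal E^{\rm pred}=O(\kappa L^d)$, this proves (b). ∎

## Appendix B: Random Vandermonde Matrices

### B.1 Setup

In this appendix, $z_j$ denotes the $j$-th sample point, and $Q_R=[-R,R]^d$. Constants may depend on $d,a,\nu$ and the parameter $\zeta$ below. All $o(m)$ terms are deterministic.

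Let $\mathcal P_t$ be the span of the monomials with $\deg\alpha\le t$. Its dimension satisfies

$$N(t)\sim\frac{t^d}{d!\prod_i(1+a_i)} .$$

List the monomials by nondecreasing $\deg$, and let $D_k$ be the larger of $1$ and the $\deg$ of the $k$-th. Then $D_k\le Ck^{1/d}$. The *Vandermonde matrix* of $k$ points is the square matrix that evaluates the first $k$ monomials at those points.

Write $\|p\|$ for the Euclidean norm of the coefficients of a polynomial. We use three classical facts. In each, $D\ge1$ bounds the total degrees and $R\ge1$.

- **(P1)** $C^{-D}\|p\|\le\sup_{Q_R}|p|\le(CR)^D\|p\|$. The lower bound is Bernstein's growth estimate, applied in each variable.
- **(P2)** $C^{-D}\|p\|\|q\|\le\|pq\|\le C^D\|p\|\|q\|$. This is Gelfond's inequality.
- **(P3)** For $E\subset Q_R$ of positive volume, $\sup_{Q_R}|p|\le(4d|Q_R|/|E|)^D\sup_E|p|$ (Brudnyi and Ganzburg, 1973).

### B.2 Most singular values are large

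> **Lemma 5.** Let $R\ge2$ with $\nu(Q_R)\ge1/2$. Let $V$ be the Vandermonde matrix of $k$ independent points drawn from $\nu$ conditioned on $Q_R$. For $\eta\in(0,1)$ and $u\ge1$, with probability at least $1-u^{-k}$, fewer than $\eta k$ singular values of $V$ are below $(uR^C)^{-2D_k/\eta}$. The constant $C$ does not depend on $k,R,u,\eta$.

*Proof.* Put $D=D_k$. The ratio of the $j$-th leading principal minor to the previous one is $p_j(z_j)$. Here $p_j$ is the $j$-th monomial plus a combination of earlier ones, and it is determined by $z_1,\dots,z_{j-1}$. In particular, $\|p_j\|\ge1$.

By (P1), (P3) and the bounded density, the conditional probability that $|p_j(z_j)|^{1/D}\le t$ is at most $CR^dt$. Hence the minors are almost surely nonzero, and the conditional expectation of $|p_j(z_j)|^{-1/(2D)}$ is at most $2(CR^d)^{1/2}$. Multiplying these bounds gives

$$\mathbb E|\det V|^{-1/(2D)}\le R^{C_1k}.$$

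By Markov's inequality, $|\det V|\ge(uR^{C_1})^{-2Dk}$ with probability at least $1-u^{-k}$.

Every singular value is at most $kR^D\le R^{C_2D}$. If at least $\eta k$ of them were below $(uR^{C_1+C_2})^{-2D/\eta}$, their product with the others would violate the determinant bound. ∎

On this event, $V$ and $V^\top$ are each bounded below by the stated threshold on a subspace of codimension less than $\eta k$. Such a subspace contains a nonzero vector of every subspace of dimension at least $\eta k$.

### B.3 From most singular values to all of them

> **Proposition 6.** Assume (A1) and fix $\zeta\in(0,1/2)$.
>
> (a) Suppose $n\ge(1-o(1))N(m)$, and put $R=\log m$. Except with negligible probability, every $p\in\mathcal P_{(1-2\zeta)m}$ satisfies
> $$\|p\|\le m^{o(m)}\max_{j:\,z_j\in Q_R}|p(z_j)| .$$
>
> (b) Suppose $n\le(1+o(1))N(m)$. With probability tending to one, every $b\in\mathbb R^n$ satisfies $|b|\le m^{o(m)}\tau(b)$, where
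> $$\tau(b)=\max\Big\{\Big|\sum_jb_jp(z_j)\Big|:\ p\in\mathcal P_{(1+2\zeta)m},\ \|p\|\le1\Big\}.$$

Throughout the proof, $\eta=\zeta^d/2$.

*Proof of (a).* Let $k=N((1-\zeta)m)$. Consider the first $\min(n,N(m))$ samples. The probability that fewer than $k$ of them lie in $Q_R$ is at most $2^{N(m)}\nu(Q_R^c)^{cN(m)}$ for some $c>0$. This is negligible, because $\nu(Q_R^c)\to0$.

Otherwise, apply Lemma 5 with $u=R$ to the first $k$ samples in $Q_R$. The failure probability $R^{-k}$ is negligible, and the threshold is $m^{-o(m)}$.

Given $p\ne0$, consider $\{pq:q\in\mathcal P_{\zeta m}\}$. This is a subspace of $\mathcal P_{(1-\zeta)m}$ of dimension $N(\zeta m)\ge\eta k$. So for some $q\ne0$, summing over those $k$ samples,

$$m^{-o(m)}\|pq\|\le\Big(\sum_jp(z_j)^2q(z_j)^2\Big)^{1/2}\le\sqrt k\,(CR)^m\|q\|\max_j|p(z_j)| .$$

Applying (P2) and cancelling $\|q\|$ finishes the proof. ∎

*Proof of (b).* We may add sample points with $b_j=0$, so assume $n\sim N(m)$. By (A1), there is $R=m^{o(1)}$ with $R\to\infty$ such that all samples lie in $Q_R$ with probability tending to one. Condition on this event.

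**Step 1: control of every subset.** Apply Lemma 5 to each subset of $k$ samples, with $u=(en/k)n^{2/k}$. The total failure probability is at most

$$\sum_{k=1}^n\binom nku^{-k}\le\frac1n .$$

Otherwise, for every $k$, every $k$-subset has fewer than $\eta k$ singular values below $1/G_k$, where $G_k\ge1$ and

$$\log G_k\le C\big(k^{1/d}\log(enR/k)+\log n\big).\tag{4}$$

**Step 2: one scale.** Fix $b$ and write $\tau=\tau(b)$. Relabel the samples so that $|b_1|\ge\dots\ge|b_n|$, and put $b_{n+1}=0$. For $1\le k\le n$, let $l=\lfloor\zeta^dk\rfloor+1$, so that $\zeta^dk<l\le k$. We claim that

$$|b_l|\le G_k'\,(\tau+|b_{k+1}|),\qquad G'_k:=nG_kG_l(CR)^{2D_k}.\tag{5}$$

We may assume $b_l\ne0$. Apply Step 1 to $z_1,\dots,z_l$. Within the span of the first $l$ monomials, it gives a subspace of dimension greater than $(1-\eta)l\ge\eta k$. On this subspace, the vector $Y(q)=(b_jq(z_j))_{j\le k}$ satisfies

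$$|Y(q)|\ge|b_l|\,\|q\|/G_l .$$

In particular, the image of this subspace under $Y$ has dimension greater than $\eta k$.

Now apply Step 1 to the transposed Vandermonde matrix of $z_1,\dots,z_k$. We obtain $q\neq0$ in that subspace, and a unit-norm $p$ in the span of the first $k$ monomials, such that

$$\Big|\sum_{j\le k}b_jq(z_j)p(z_j)\Big|\ge\frac{|b_l|\,\|q\|}{G_kG_l}.$$

For large $m$, we have $D_k+D_l\le(1+\zeta+o(1))m\le(1+2\zeta)m$. Thus $pq\in\mathcal P_{(1+2\zeta)m}$, and the same sum is at most

$$\tau\|pq\|+n|b_{k+1}|\sup_{Q_R}|pq|\le n(CR)^{2D_k}\|q\|(\tau+|b_{k+1}|).$$

This proves (5). Since $l$ is comparable to $k$, the quantity $G'_k$ also satisfies (4).

**Step 3: all scales.** Start from $k_0=n$, and set $k_{i+1}=\lfloor\zeta^dk_i\rfloor$ until reaching zero. Iterating (5) gives

$$|b_1|\le\tau\prod_i(2G'_{k_i}).$$

There are $O(\log n)$ factors, and $k_i\le\zeta^{di}n$. Also,

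$$k^{1/d}\log(en/k)\le Cn^{1/d}(k/n)^{1/(2d)} .$$

Summing (4) over the scales therefore bounds the logarithm of the product by

$$C(m\log R+\log^2m)=o(m\log m).$$

Finally, $|b|\le\sqrt n\,|b_1|$. ∎

## Appendix C: Proof of Theorem 2

### C.1 Two bounds on the Taylor weights

Let $1\le R=m^{o(1)}$ and $0\le t\le2m$. By (A2),

$$w_\alpha R^{2|\alpha|}\le A\,\frac{m^{|\alpha|}}{\alpha!}\Big(\frac{AR^2}{m}\Big)^{\deg\alpha}.$$

We also have $\sum_\alpha m^{|\alpha|}/\alpha!=e^{dm}$, and $\alpha!\le(2m)^{|\alpha|}$ when $|\alpha|\le2m$. Using the lower bound in (A2) for the second estimate, we obtain

$$\sum_{\deg\alpha>t}w_\alpha R^{2|\alpha|}\le m^{-t+o(m)},\qquad\min_{\deg\alpha\le t}w_\alpha\ge m^{-t-o(m)}.\tag{6}$$

In addition, (A2) gives $e^{-A^2|z|^2/2}\le\chi\le1$.

### C.2 Part 1: low degrees are learned

Fix $\zeta\in(0,1/2)$ and let $M=(1-2\zeta)m$. Work on the event of Proposition 6(a).

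Let $f=(I-S)^{1/2}g$ with $\|g\|_{\mathcal H}=1$. Then $\|f\|_{\mathcal H}\le1$. Since $\widehat T(I-S)=\delta S$, (A3) gives, for large $m$,

$$\sum_jf(x_j)^2\le\delta\le m^{-M}.$$

Let $p\in\mathcal P_M$ be the truncation of the Taylor series of $f/\chi$. By Cauchy–Schwarz and (6),

$$|f/\chi-p|\le m^{-M/2+o(m)}\quad\text{on }Q_{\log m}.$$

On this cube, $1/\chi\le m^{o(m)}$. Hence $|p(z_j)|\le m^{-M/2+o(m)}$ at every sample in the cube. Proposition 6(a) now gives

$$\|p\|\le m^{-M/2+o(m)}.\tag{7}$$

For $t\le M$, it follows from (6) that

$$\|\Pi_tf\|_{\mathcal H}^2=\sum_{\deg\alpha\le t}p_\alpha^2/w_\alpha\le m^{t-M+o(m)} .$$

Taking $\zeta=\varepsilon/8$ and $t=(1-\varepsilon)m$ proves (a).

### C.3 Part 2: high degrees are not learned

Put $t=(1+\varepsilon)m$. By (A1) and $n\le m^A$, all samples lie in a cube $Q_R$ with $R=m^{o(1)}$, with probability tending to one. On this event, (6) gives

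$$\|(I-\Pi_t)K_{x_j}\|_{\mathcal H}\le\chi(x_j)\,m^{-t/2+o(m)}.\tag{8}$$

We split the sequence according to which entry attains the minimum in (A3).

*The ridge attains the minimum.* Then $\delta=m^{-m+o(m)}$. Since $S\preceq\widehat T/\delta$, (8) gives

$$\|(I-\Pi_t)S^{1/2}\|^2\le\frac n\delta\,m^{-t+o(m)}=m^{-\varepsilon m+o(m)} .$$

*The sample size attains the minimum.* Then $n\sim N(m)$. The operator $S^{1/2}$ is a contraction into the span of the $K_{x_j}$. It therefore suffices to bound $(I-\Pi_t)f$ for

$$f=\sum_jb_jK_{x_j}/\chi(x_j),\qquad\|f\|_{\mathcal H}=1 .$$

Let $\zeta=\varepsilon/8$ and $M=(1+2\zeta)m$. For $p\in\mathcal P_M$ with $\|p\|\le1$, the reproducing property and (6) give

$$\Big|\sum_jb_jp(z_j)\Big|=|\langle f,\chi p\rangle_{\mathcal H}|\le\|\chi p\|_{\mathcal H}\le m^{M/2+o(m)} .$$

By Proposition 6(b), $|b|\le m^{M/2+o(m)}$. Then (8) yields

$$\|(I-\Pi_t)f\|_{\mathcal H}\le m^{(M-t)/2+o(m)}=m^{-3\varepsilon m/8+o(m)} .$$

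In both cases, (b) follows. ∎

## Appendix D: Proofs of Theorems 3 and 4

In both theorems, (A1)–(A3) hold with $a=0$, after enlarging $A$ if needed. In Theorem 4 we take $m=(d!\,n)^{1/d}$. Write $\Pi_\pm=\Pi_{(1\pm\varepsilon)m}$ and $\beta_m=m^{-\varepsilon m/4}$. The quantity $\beta_m$ is negligible.

### D.1 Proof of Theorem 3

Here $\|K_x\|_{\mathcal H}=1$, and

$$\|(I-\Pi_t)K_x\|_{\mathcal H}^2=F_t(x):=\mathbb P\big(\mathrm{Poisson}(|x|^2/\sigma^2)>t\big).$$

Recall that $\sqrt{v(x)}=\|(I-S)^{1/2}K_x\|_{\mathcal H}\ge\|(I-S)K_x\|_{\mathcal H}$.

For an upper bound on $v$, split $K_x$ using $\Pi_-$ and apply Theorem 2(a). For a lower bound, apply $I-\Pi_+$ to $K_x=SK_x+(I-S)K_x$ and use Theorem 2(b). Simultaneously for all $x$, we obtain

$$\sqrt{F_{(1+\varepsilon)m}(x)}-\beta_m\le\sqrt{v(x)}\le\sqrt{F_{(1-\varepsilon)m}(x)}+\beta_m.\tag{9}$$

The upper bound fails with negligible probability, and the lower bound with probability $o(1)$. Part (a) follows from Poisson concentration.

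For (b), note that $\int F_t\,d\mu=\mathbb P(Y_1+\dots+Y_d>t)$. The $Y_i$ are independent, and $Y_i$ is Poisson with random mean $\gamma_iz_i^2/\sigma^2$. Their generating functions are

$$\mathbb E\,u^{Y_i}=\Big(\frac{1-\rho_i}{1-\rho_iu}\Big)^{1/2},\qquad\rho_i=\frac{2\gamma_i}{\sigma^2+2\gamma_i}=\frac1{\cosh\omega_i}.$$

Chernoff's bound gives $\int F_t\,d\mu\le\rho_1^{t+o(t)}$. The formula

$$\mathbb P(Y_1=k)=\sqrt{1-\rho_1}\,\binom{2k}{k}(\rho_1/4)^k$$

gives the matching lower bound. Now integrate (9), using $0\le v\le1$ on the exceptional events:

$$\rho_1^{(1+\varepsilon)m+o(m)}\le\mathcal E\le\rho_1^{(1-\varepsilon)m+o(m)} .$$

Letting $\varepsilon\to0$ proves (b).

For (c), observe that $\sqrt{v(x_0)}$ is the supremum of $|f(x_0)|$ over the functions $f$ considered in Appendix C.2. By (7), (P1) and the Taylor remainder bound there,

$$v(x_0)\le m^{-(1-2\zeta)m+o(m)} .$$

Since $K(x,x)=1$, the test error satisfies

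$$\|(I-S)K_{x_0}\|_\mu^2\le\|(I-S)K_{x_0}\|_{\mathcal H}^2\le v(x_0).$$

Choosing $\zeta<\varepsilon/2$ proves (c). ∎

### D.2 Proof of Theorem 4

Since $\int K(x,x)\,d\mu<\infty$, we have $\|f\|_\mu\le C\|f\|_{\mathcal H}$ for all $f\in\mathcal H$.

The coefficients $h_{k,i}$ of the one-dimensional Hermite polynomial $h_k$ satisfy

$$\sum_ii!\,h_{k,i}^2=\sum_j\frac{k!}{4^j\,j!^2\,(k-2j)!}\le2^k .$$

Taking products over coordinates and using (A2) gives $\|h_\alpha\|_{\mathcal H}=e^{O(|\alpha|)}=e^{O(m)}$.

If $\theta<1$, choose $\varepsilon<1-\theta$. Then $h_\alpha=\Pi_-h_\alpha$ for large $n$. By Theorem 2(a), with probability tending to one,

$$\|h_\alpha-Sh_\alpha\|_\mu\le C\beta_me^{O(m)}\to0 .$$

If $\theta>1$, choose $\varepsilon<\min(1,\theta-1)$. Then $\Pi_+Sh_\alpha$ is a polynomial of degree less than $|\alpha|$, so it is orthogonal to $h_\alpha$ in $L^2(\mu)$. By Theorem 2(b), with probability tending to one,

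$$\|h_\alpha-Sh_\alpha\|_\mu\ge\|h_\alpha-\Pi_+Sh_\alpha\|_\mu-C\beta_me^{O(m)}\ge1-o(1).\qquad∎$$
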